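# Optimism in Reinforcement Learning and the Price of Renouncing Unlikely Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The KL-UCRL algorithm of Filippi, Cappé and Garivier (2010) replaces the $L^1$ neighborhoods of UCRL2 with smaller Kullback-Leibler (KL) neighborhoods, which give almost no bonus to unlikely transitions. We determine how much can be gained over this algorithm on a single Markov Decision Process (MDP). The largest possible gain is achieved by UCRL2 itself. On a two-state MDP with constant diameter and constant action gaps, UCRL2 has regret $O(\log T)$, whereas KL-UCRL has its worst-case regret, of order $\sqrt{T\log T}$. Changing the divergence does not repair this: under mild regularity conditions, every family of transition neighborhoods either loses order $\sqrt T$ on such an example, or loses order $D\sqrt T$ on an MDP of diameter $D$. Finally, we prove a lower bound on the regret of an arbitrary competitor in terms of the regret of KL-UCRL on the same MDP. When hitting times are at most $T^\alpha$ and polylogarithmic regret is achievable, the worst regret exponent of KL-UCRL is exactly $\min\{1/2,(1+\alpha)/3\}$.

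## 1 Introduction

An optimistic agent maintains a set of plausible models of its environment and acts as if the most favorable one were true. The UCRL2 algorithm [11] builds this set from $L^1$-balls around the estimated transition probabilities. Filippi, Cappé and Garivier [7] observed that such a ball always lets the optimistic model move a mass of order $1/\sqrt N$ to the most valuable state, even after $N$ observations in which this transition never occurred. They regarded this bonus as wasted and, following [5], used KL-balls instead. For the resulting KL-UCRL algorithm, they proved regret bounds of order

$$DS\sqrt{AT\log(\log T/\delta)}\qquad\text{and}\qquad D^2S^2A\,\frac{\log T}{\Delta}.$$

Here $S$ and $A$ count states and actions, $D$ is the diameter, and $\Delta$ is the difference in average reward between optimal and suboptimal policies.

Later work has supported this choice. The analysis of KL-UCRL was refined in [15], and other tight neighborhoods were proposed in [8, 4]. Minimax optimal algorithms are now available [3, 16], and the optimal asymptotic regret of a fixed MDP is known [2, 1]. In bandit problems, KL intervals give uniformly better regret bounds than Hoeffding intervals [9]. By Pinsker's inequality, a KL-ball lies inside the corresponding $L^1$-ball, so one may expect KL-UCRL never to be much worse than UCRL2.

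In this paper, we show that it can be worse by the largest margin that the bounds of [7] allow. The bonus on unlikely transitions has a useful effect: it makes the agent expect to reach a promising state soon and for free, so that the agent does not pay to go there. We then show that this effect cannot be separated from the suboptimal dependence of UCRL2 on the diameter. Lastly, we bound the advantage that any algorithm with a $\sqrt T$ guarantee can have over KL-UCRL, and we show that the exponent in this bound is sharp.

The closest earlier results concern episodic MDPs. Simchowitz and Jamieson [14] showed that optimistic algorithms can over-explore, and Dann et al. [6] showed that they can miss the information-theoretic lower bound. In both cases the loss is a factor of order $S$, and it affects all the optimistic algorithms considered. Optimism is also known to be suboptimal in linear bandits [13]. Here the loss is polynomial in $T$ with two states, and it separates two optimistic algorithms whose neighborhoods are nested. We know of no earlier separation of this kind. In episodic MDPs, optimistic algorithms have logarithmic regret bounds in terms of action gaps [14]. Our example shows that for KL-UCRL, action gaps and the diameter do not suffice.

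Section 2 gives the notation and the example, and Section 3 describes the algorithms. Section 4 states the results and proves those on two-state MDPs. Section 5 discusses their interpretation. The remaining proofs are in the appendices.

## 2 Markov Decision Process

Let $\mathbf M=(\mathcal X,\mathcal A,P,r)$ be a communicating MDP with $S\ge2$ states, $A$ actions, diameter $D$ and rewards in $[0,1]$. At time $t$ the agent plays the pair $Z_t=(X_t,A_t)$ and receives $R_t$. For a vector $h$ and a pair $z$, we write $Ph(z)=\sum_yP(y;z)h(y)$ and $\operatorname{sp}(h)=\max h-\min h$.

Let $\rho^*$ be the optimal average reward and $h^*$ an optimal bias vector. Then $\operatorname{sp}(h^*)\le D$ [11]. The *action gap* of $z=(x,a)$ is

$$g(z)=\rho^*+h^*(x)-r(z)-Ph^*(z)\in[0,2D].$$

The regret is $\mathrm{Regret}_T=\sum_{t=1}^T(\rho^*-R_t)$. If $N_t(z)$ is the number of plays of $z$ before time $t$, telescoping gives

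$$\Bigl|\,\mathbb E(\mathrm{Regret}_T)-\sum_z g(z)\,\mathbb E N_{T+1}(z)\Bigr|\le D. \tag{1}$$

We say that $\mathbf M$ has *hitting time at most $\tau$* if there is a state $x_0$ such that, from every state and under every stationary policy, the next visit to $x_0$ occurs within $\tau$ steps on average.

The *TwoRooms* environment has states $0$ and $1$ and two actions, *wait* ($\mathsf w$) and *jump* ($\mathsf j$). We call a change of state a *flip*.

| pair | probability of a flip | mean reward |
|---|---|---|
| $(0,\mathsf w)$ | $\varepsilon_0$ | $3/4-\xi$ |
| $(1,\mathsf w)$ | $\varepsilon_1$ | $3/4$ |
| $(0,\mathsf j)$ and $(1,\mathsf j)$ | $1/D$ | $1/4$ |

The rewards are independent of the transitions and otherwise arbitrary; they may be deterministic or Bernoulli. The diameter is $D$ when $\varepsilon_0,\varepsilon_1\le1/D$. For $0<\varepsilon\le10^{-5}$, let $\mathbf M_\varepsilon$ be the instance with

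$$\varepsilon_0=\varepsilon,\qquad\varepsilon_1=100\,\varepsilon,\qquad\xi=0,\qquad D=1000.$$

In $\mathbf M_\varepsilon$ every policy is ergodic, and the only optimal policy always waits. Both jumps have gap $1/2$, so the expected regret is half the expected number of jumps. The margin $\Delta$ is of order $\varepsilon$, and the hitting time is of order $1/\varepsilon$.

We regard the successive rewards and transitions of each pair as drawn in advance. Let $F_z(N)$ be the number of flips in the first $N$ plays of a pair $z$ with flip probability $p$. For $\ell>0$, each of the two events

$$\{\forall N,\ F_z(N)\le2pN+\ell\},\qquad\{\forall N,\ F_z(N)\ge pN/2-\ell\} \tag{2}$$

has probability at least $1-e^{-\ell}$. This is Ville's inequality for the supermartingales $e^{F_z(N)-2pN}$ and $e^{pN/2-F_z(N)}$. The letters $c$ and $C$ denote positive absolute constants, whose values may change.

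## 3 The optimistic algorithms

### 3.1 KL-UCRL and its $L^1$ counterparts

The algorithms work in episodes. At the starting time $t$ of an episode, a pair $z$ with count $N=N_t(z)$ receives:

- an optimistic reward $\tilde r(z)=\hat r(z)+\beta_t/\sqrt N$, where $\beta_t\ge1$;
- a closed set $\mathcal P_t(z)$ of probability vectors containing the empirical vector $\hat P(\cdot\,;z)$.

For an unvisited pair, the set is the whole simplex, $\hat r(z)=0$, and $N$ is replaced by $1$ in denominators. With

$$\mathcal Lh(x)=\max_a\Bigl(\tilde r(x,a)+\max_{q\in\mathcal P_t(x,a)}q'h\Bigr),$$

the algorithm finds a vector $h$ such that

$$\operatorname{sp}(\mathcal Lh-h)\le1/\sqrt t. \tag{3}$$

This covers exact solutions as well as extended value iteration stopped as in [11]. The algorithm follows a policy attaining the maximum in $\mathcal Lh$. The episode ends when the next pair $z$ has already been played $\max(1,N_t(z))$ times in it. An episode starting at $t$ therefore lasts less than $t+SA$ steps, and there are at most $m=1+SA(1+\log_2T)$ episodes.

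We compare three choices.

- **KL-UCRL** [7] uses $\beta_t=C_R$ and the sets $KL(\hat P,q)\le C_P/N$.
- **$L^1$-UCRL** uses the same constants and the sets $\|\hat P-q\|_1\le\sqrt{2C_P/N}$, which contain the previous ones.
- **UCRL2** [11] uses $\beta_t^2=3.5\log(2SAt/\delta)$ and the sets $\|\hat P-q\|_1\le\sqrt{14S\log(2At/\delta)/N}$.

The *standard tuning* takes $\delta=1/T$, with $T>5$ and with $C_R,C_P$ as in [7]. Then $C_R^2$ and $C_P/S$ are of order $\log(SAT)$, and $\max(1,\frac12\log T)\le C_R^2\le C_P/2$.

We use the following published fact ([7, Proposition 1] and [11, Lemma 17]). With the standard tuning, whatever the actions played, the following holds with probability at least $1-2/T$: for all $t\le T$ and all $z$,

$$|\hat r(z)-r(z)|\le\beta_t/\sqrt{N_t(z)}\quad\text{and}\quad P(\cdot\,;z)\in\mathcal P_t(z). \tag{4}$$

We also use the fact that UCRL2 then has expected regret $O(DS\sqrt{AT\log T})$ in every communicating MDP [11, Theorem 2].

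### 3.2 Optimism with two states

With two states, let $\hat p(z)$ be the empirical flip probability and $U(z)$ the largest flip probability allowed by $\mathcal P_t(z)$. Write $\mathcal Lh(x)-h(x)=\max_aQ_x(a)$. If $y$ is the other state and $H=h(y)-h(x)\ge0$, then

$$Q_x(a)=\tilde r(x,a)+U(x,a)H,\qquad\tilde r(y,a)-\hat p(y,a)H\le Q_y(a)\le\tilde r(y,a). \tag{5}$$

We call an algorithm *admissible* if $U(z)=U_{t,N}(\hat p(z))$ for functions that satisfy the following conditions.

- **(A1)** $U_{t,N}(p)\ge\max\{p,1/(2N)\}$.
- **(A2)** $U_{t,N}(p)$ is nondecreasing in $p$ and $t$, and nonincreasing in $N$.
- **(A3)** $U_{t,N}(p)\le p+T^{1/10}/\sqrt N$ and $\beta_t\le T^{1/10}$.

Condition (A1) is necessary for monotone intervals to have coverage above $1/2$. For large $T$, the three algorithms above are admissible with the standard tuning, and so are the usual empirical Bernstein transition intervals.

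The binary divergence satisfies $\mathrm{kl}(p,q)\ge(p-q)^2/(2\max(p,q))$. For KL-balls this gives

$$U_{t,N}(p)\le2p+2C_P/N. \tag{6}$$

They satisfy (A1) whenever $C_P\ge1$, since $U_{t,N}(0)=1-e^{-C_P/N}$.

## 4 Regret bounds

### 4.1 Theoretical results

**Theorem 1.** *In the MDP $\mathbf M_\varepsilon$, for all $\varepsilon\le10^{-5}$ and $T>5$:*

*(a) for all constants $C_R,C_P\ge1$, KL-UCRL satisfies*

$$\mathbb E(\mathrm{Regret}_T)\ge c\min\Bigl\{\varepsilon T,\frac{C_R^2}{\varepsilon}\Bigr\}-C_P-C_R^2;$$

*(b) with the standard tuning, UCRL2 and $L^1$-UCRL satisfy $\mathbb E(\mathrm{Regret}_T)\le C\log T$.*

With the standard tuning and $\varepsilon=\sqrt{\log T/T}$, the regret of KL-UCRL is thus of order $\sqrt{T\log T}$. For small fixed $\varepsilon$ and large $T$, it is of order $\log T/\Delta$. Both bounds of [7] are attained, up to constants, on instances where enlarging the KL-balls to $L^1$-balls reduces the regret to $C\log T$.

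The second result concerns all admissible neighborhoods.

**Theorem 2.** *For every sufficiently large $T$, there is an $\varepsilon$ of order $T^{-1/2}$ such that every admissible algorithm has at least one of the following defects:*

*(i) its expected regret in $\mathbf M_\varepsilon$ is at least $c\sqrt T$;*

*(ii) for every $1\le D\le T^{1/10}$, its expected regret is at least $cD\sqrt T$ in a TwoRooms environment of diameter $D$.*

By Theorem 1(b), UCRL2 has defect (ii), so its linear dependence on $D$ is real. Conversely, an admissible algorithm whose worst-case regret is near the minimax order $\sqrt{DT}$ must have defect (i).

The next result applies to any competitor, optimistic or not.

**Theorem 3.** *Let $\mathbf M$ have hitting time at most $\tau$ and Bernoulli rewards with means in $[1/4,3/4]$, independent of the transitions. Let $\mathcal B$ be an algorithm whose expected regret is at most $G\sqrt T$ in every MDP with the transitions of $\mathbf M$ and Bernoulli rewards. Let $R_{\mathcal B}$ and $R_{\mathrm{KL}}$ be the expected regrets in $\mathbf M$ of $\mathcal B$ and of KL-UCRL with the standard tuning. Then*

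$$R_{\mathcal B}+2D\ge\frac{R_{\mathrm{KL}}^3}{\Phi\,\tau\,T},$$

*where $\Phi$ is a fixed polynomial in $D,S,A,G$ and $\log T$.*

In Theorem 1 with $\varepsilon=T^{-1/2}$, both $\tau$ and $R_{\mathrm{KL}}$ are of order $\sqrt T$. Hence UCRL2 attains this lower bound up to logarithmic factors. The exponent is also sharp for smaller hitting times.

**Theorem 4.** *Let $0<\alpha<1/2$ and $\kappa<(1+\alpha)/3$. For large $T$, there are an MDP as in Theorem 3, with $S=A=3$, $D\le3$ and $\tau=O(T^\alpha)$, and an algorithm $\mathcal B$, such that*

$$R_{\mathrm{KL}}\ge cT^\kappa\qquad\text{and}\qquad R_{\mathcal B}=O(\log^2T).$$

*Moreover, $\mathcal B$ has expected regret $O(D\sqrt T\log T)$ in every communicating MDP with three states and three actions.*

Consider MDPs as in Theorem 3, of bounded size and diameter and with $\tau\le T^\alpha$, on which some algorithm with an $\widetilde O(\sqrt T)$ guarantee has polylogarithmic regret. For every $\alpha>0$, Theorems 1, 3 and 4 and the upper bound of [7] show that the largest regret of KL-UCRL on such MDPs is

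$$T^{\min\{1/2,\ (1+\alpha)/3\}+o(1)}.$$

### 4.2 Proof of Theorem 1

We write $N_x=N_t(x,\mathsf w)$. We repeatedly use the *balance property*: in any interval of time, the numbers of flips out of the two states differ by at most one.

The first proposition shows that narrow neighborhoods force the agent to jump.

**Proposition 1.** *Let $\gamma=10^{-7}$, $\beta\ge1$ and $n\le T$, with $10^9/n\le\varepsilon\le\gamma\beta/\sqrt n$. Assume (A1). For $n/8\le t\le n$, assume that $\beta\le\beta_t\le\sqrt t/16$ and that*

$$U_{t,N}(p)\le\gamma\beta/\sqrt n\qquad\text{for all }N\ge n/16\text{ and }p\le2\varepsilon.$$

*Then $\mathbb E(\mathrm{Regret}_T)\ge c\,\varepsilon n$ in $\mathbf M_\varepsilon$.*

*Proof.* Consider the following three independent events.

1. $|F_{x,\mathsf w}(N)-\varepsilon_xN|\le10^{-3}\varepsilon n$ for both states and all $N\le n$. By Kolmogorov's inequality, this fails with probability at most $101\cdot10^6/(\varepsilon n)<1/2$.
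2. $F_{0,\mathsf j}(N)+1\ge N/2000$ for all $N$. By (2), this has probability at least $1-1/e$.
3. For $n/1600\le N\le n$, the mean of the first $N$ rewards is at most $\frac34+\frac1{2\sqrt N}$ for $(0,\mathsf w)$, and at least $\frac34-\frac1{2\sqrt N}$ for $(1,\mathsf w)$.

By Hoeffding's lemma and Ville's inequality, a centered sum of rewards ever exceeds $a+bN$ with probability at most $e^{-8ab}$. Take $a=\sqrt n/160$ and $b=1/(4\sqrt n)$, so that $a+bN\le\sqrt N/2$ on the given range. The third event then has probability at least $(1-e^{-1/80})^2$.

It suffices to show that, on these events, the first $n$ steps contain at least $10^{-3}\varepsilon n$ jumps. Suppose that they do not, and let $n/8\le t\le n$. The balance property and the first event give $|N_0-100N_1|\le4\cdot10^{-3}n\le0.032\,t$. Since $0.99\,t\le N_0+N_1\le t$, we obtain

$$N_0\ge0.97\,t,\qquad t/200\le N_1\le t/64. \tag{7}$$

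It follows that $\hat p(0,\mathsf w)\le2\varepsilon$ and $\hat p(1,\mathsf w)\le200\varepsilon$. The third event gives

$$\tilde r(0,\mathsf w)\le\tfrac34+2\beta_t/\sqrt t\le1,\qquad\tilde r(1,\mathsf w)\ge\tfrac34+4\beta_t/\sqrt t. \tag{8}$$

By (A1), a pair with $k$ flips in $N$ plays has $U\ge(k+1)/(2N)$. The second event therefore gives $U(0,\mathsf j)\ge1/4000$.

Suppose that an episode starts at $t$ and that its policy waits in state $0$. Then (3) gives $Q_0(\mathsf w)\ge Q_1(\mathsf w)-1/\sqrt t$. By (5) and (8), this requires $H=h(1)-h(0)>0$ and

$$\frac\beta{\sqrt n}\le\frac{2\beta_t-1}{\sqrt t}\le\bigl(U(0,\mathsf w)+\hat p(1,\mathsf w)\bigr)H\le201\gamma\,\frac{\beta}{\sqrt n}\,H.$$

Hence $H>40000$. But $Q_0(\mathsf j)\le Q_0(\mathsf w)$ gives $H/4000\le1+\gamma H$, so that $H\le8000$, a contradiction.

Every episode starting in $[n/8,n]$ therefore jumps in state $0$. Earlier episodes end by time $n/4+4$, so $N_n(0,\mathsf w)\le n/4+4$. This contradicts (7). ∎

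*Proof of Theorem 1(a).* Take $\beta=C_R$ and $n=\min\{T,\lfloor(\gamma C_R/(5\varepsilon))^2\rfloor\}$. Then

$$\varepsilon(n+1)\ge\frac{\gamma^2}{25}\min\{\varepsilon T,C_R^2/\varepsilon\}.$$

If $\varepsilon n<10^9(C_P+C_R^2)$, the claimed lower bound is negative for $c$ small enough. Otherwise $C_R\le\sqrt t/16$ for $t\ge n/8$. For $N\ge n/16$ and $p\le2\varepsilon$, (6) gives

$$U_{t,N}(p)\le4\varepsilon+32C_P/n\le5\varepsilon\le\gamma\beta/\sqrt n.$$

Proposition 1 applies. ∎

The second proposition gives a necessary condition for jumping. Fix an integer $n_0\ge100$. Call an episode *early* if its policy uses a jump pair whose count at the start of the episode is below $n_0$. A jump is *successful* if it produces a flip.

**Proposition 2.** *In a TwoRooms environment, suppose that at the start of every episode both wait pairs have $\tilde r\ge5/8$, and every jump pair with count at least $n_0$ has $\tilde r\le3/8$ and $U\le2/D$. Then the early episodes contain at most $8n_0+m$ successful jumps. If the policy of any other episode jumps in a state $x$, then it waits in the other state $y$, and*

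$$\tilde r(x,\mathsf w)+\frac D8\,U(x,\mathsf w)\le\tilde r(y,\mathsf w)+\frac1{\sqrt t}. \tag{9}$$

*Proof.* A pair is played at most $2n_0$ times in the episodes that start with its count below $n_0$. This accounts for at most $4n_0$ jumps. If such an episode also uses the other jump pair, the successes of the two pairs alternate. This proves the first claim.

In the second claim, $t>n_0$, so $1/\sqrt t<1/8$. A state minimizing $h$ has $Q(\mathsf w)\ge5/8$. By (3), both states then have $\max_aQ(a)>1/2$. The policy cannot jump in a state maximizing $h$, since (5) would give $Q(\mathsf j)\le3/8$ there. Hence $H=h(y)-h(x)>0$, and the policy waits in $y$.

Now $3/8+2H/D\ge Q_x(\mathsf j)\ge Q_x(\mathsf w)\ge5/8$, so $H\ge D/8$. Inequality (9) follows from (5) and $Q_x(\mathsf w)\le Q_y(\mathsf w)+1/\sqrt t$. ∎

*Proof of Theorem 1(b).* Both algorithms have $U=\min\{1,\hat p+\lambda_t/\sqrt N\}$, where $1\le\beta_t\le\lambda_t\le\lambda$ and $\lambda^2\le C\log T$. We work on the event (4) and on the events (2) for the four pairs, with $\ell=\log T$. Their complement has probability at most $10/T$ and contributes a constant to the regret.

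Proposition 2 applies with $n_0=\lceil(2000\lambda)^2\rceil$. Suppose that an episode that is not early jumps in $x$. Then (9) gives

$$\frac{125\,\lambda_t}{\sqrt{\max(N_x,\lambda_t^2)}}\le\frac{3\lambda_t}{\sqrt{\max(N_y,1)}},\qquad\text{hence}\qquad1600\,N_y\le\max(N_x,\lambda^2). \tag{10}$$

Let $K=8n_0+2m+\ell$. We show by induction that every such episode starts with $\varepsilon N_y\le K$.

Assume this for all previous episodes, and fix a state $u$. Consider the previous episodes that are not early and that jump in $u$. They use only the first $2K/\varepsilon$ plays of the wait pair of the other state. By (2), these plays produce at most $400K+\ell$ flips. The balance property and Proposition 2 then bound the number $J_u$ of successful jumps out of $u$ so far:

$$J_u\le(400K+\ell+m)+(8n_0+m)=401K. \tag{11}$$

Suppose that the current episode has $\varepsilon N_y>K$. Then $N_y>\lambda^2$, and (10) gives $N_x\ge1600N_y$. By (2) and the balance property,

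$$800\,\varepsilon N_y-\ell\le F_{x,\mathsf w}(N_x)\le F_{y,\mathsf w}(N_y)+J_y+1\le200\,\varepsilon N_y+\ell+401K+1.$$

Thus $600\,\varepsilon N_y\le404K$, a contradiction.

The induction is complete, so (11) holds at time $T$. By (2), each state sees at most $2000(401K+\ell)\le C\log T$ jumps. ∎

### 4.3 Proof of Theorem 2

Let $n=\lfloor T/4\rfloor$, $u=\gamma/\sqrt n$ and $\varepsilon=10^{-5}u$. If $U_{n,\lceil n/16\rceil}(2\varepsilon)\le u$, then (A2), (A3) and Proposition 1 with $\beta=1$ give (i). Otherwise, by (A2),

$$U_{t,N}(p)>u\qquad\text{for all }t\ge n,\ N\le n/16,\ p\ge2\varepsilon. \tag{12}$$

Take the TwoRooms environment with diameter $D$, deterministic rewards, $\varepsilon_0=\varepsilon_1=8\varepsilon$ and $\xi=uD/8$. For large $T$ we have $\xi\le1/8$. Jumping in $0$ and waiting in $1$ earns at least $3/4-4\varepsilon D$ on average. If $V$ counts the steps at which a pair other than $(1,\mathsf w)$ is played, then

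$$\mathrm{Regret}_T\ge\xi V-4\varepsilon DT. \tag{13}$$

For large $T$, the following statements hold together with probability at least $1/2$:

- for both jump pairs and all $N\le T$, $F(N)/N\le1/D+T^{1/10}/\sqrt N$, by Hoeffding's inequality;
- $F_{0,\mathsf w}(N)\ge4\varepsilon N-\log T$ for all $N$, by (2);
- $F_{0,\mathsf w}(\lfloor n/100\rfloor)\le\varepsilon n$ and $F_{1,\mathsf w}(3n)-F_{1,\mathsf w}(2n)\ge4\varepsilon n$, by Chebyshev's inequality.

On this event, (A3) allows us to apply Proposition 2 with $n_0=\lceil100D^2T^{1/5}\rceil=O(T^{2/5})$. We claim that $V>n/100$.

Suppose not. Consider an episode that starts at $t\ge n$, is not early, and jumps in $0$. Since $N_1\ge0.98\,n$, the right-hand side of (9) is at most $3/4+3\beta_t/\sqrt n<1$. This excludes $N_0=0$. As $N_0\le n/100$, we have $3\beta_t/\sqrt n\le\beta_t/(2\sqrt{N_0})$, and (9) yields

$$\frac1{2\sqrt{N_0}}+\frac D8\,U(0,\mathsf w)\le\xi.$$

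Thus $U(0,\mathsf w)<u$ and $N_0\ge1/(4\xi^2)$. The latter gives $\varepsilon N_0\ge cT^{3/10}\ge\log T$, so $\hat p(0,\mathsf w)\ge3\varepsilon$. This contradicts (12).

All steps after $2n$ belong to episodes starting at $t\ge n$. In these steps, jumps from $0$ therefore occur only in early episodes, and there are at most $\varepsilon n+8n_0+m$ flips out of $0$. The same steps contain the plays of $(1,\mathsf w)$ of ranks $2n+1$ to $3n$, which give at least $4\varepsilon n$ flips out of $1$. Since $\varepsilon n$ is of order $\sqrt T$, this violates the balance property. The claim follows.

Finally, (13) and $T\le5n$ give

$$\mathbb E(\mathrm{Regret}_T)\ge Dun\Bigl(\frac1{1600}-\frac1{5000}\Bigr)\ge cD\sqrt T.\qquad∎$$

## 5 Discussion

### Unlikely transitions

The proofs have the following informal reading. In $\mathbf M_\varepsilon$, optimal play visits one room less often than the other, so that room looks better by about $1/\sqrt t$ per step. An agent in the other room expects to remain there for $1/U$ steps. It therefore values a jump at about $1/(U\sqrt t)$.

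With an $L^1$-ball, $U$ is of order at least $1/\sqrt t$. This value stays bounded, and it is below the price of jumping. The mass sent to the best state, which ensures the convergence of extended value iteration in [11], acts here like a discount factor.

With a KL-ball, $U$ is of order $\varepsilon+1/t$, and the value of a jump is large for $1\ll t\ll\varepsilon^{-2}$. The agent has correctly learned that the rooms communicate slowly, and it pays to return whenever it is displaced. Theorem 2 shows the other side: an agent that believes in a quick free exit also stays in a room that really is worse.

### Scope

We have not optimized the constants, and the results do not contradict the experiments of [7]. The rate $\log T/\Delta$ on a fixed MDP relies on the horizon-dependent radii of [7]. The $\sqrt T$ separation does not, since Proposition 1 allows radii that vary with $t$.

Theorem 2 concerns neighborhoods built separately for each pair. It does not cover methods that also use a global estimate of the bias, such as [3]. Theorem 3 uses the noise in the rewards, and it is informative only when the hitting time is below $\sqrt T$ or close to it.

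## Appendix A. Proof of Theorem 3

Let $n(z)$ be the expected number of plays of $z$ by KL-UCRL. We first prove an average-reward analogue of the action-gap bounds of [14]. Theorem 1(a) shows that the factor $\tau$ cannot be removed from it.

**Proposition 3.** *There is a fixed polynomial $\Psi$ in $D,S,A,\log T$ such that $R_{\mathrm{KL}}\le\Psi\sqrt T$ and $g(z)^2n(z)\le\Psi\tau$ for every pair $z$.*

*Proof.* Call an episode *correct* if (4) holds at its start. On average, at most two steps belong to other episodes.

In a correct episode, let $\rho=\max(\mathcal Lh-h)$. Evaluating (3) at a maximizer of $h$ gives $\rho\le C_R+2$. Also, $r(x,a)+Ph(x,a)\le h(x)+\rho$ for every pair. Following a fastest policy between two states gives $\operatorname{sp}(h)\le(C_R+2)D$.

Put $\Gamma=(C_R+3)D$ and $b_0=2C_R+\Gamma\sqrt{2C_P}$. By (4) and Pinsker's inequality, every pair $z'$ with count $N$ satisfies

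$$0\le\tilde r(z')+\max_{q\in\mathcal P_t(z')}q'h-r(z')-Ph(z')\le b_0/\sqrt N. \tag{14}$$

Let $\eta=\rho-\rho^*$ and $e=h-h^*$, normalized so that $\min e=0$. Then $e\le\Gamma$. Actions with zero gap satisfy $Pe(x,a)\le e(x)+\eta$. Starting from a minimizer of $e$ and using such actions, we obtain

$$\eta\ge0,\qquad e(x_0)\le\tau\eta.$$

For a step $s$ of a correct episode that started at $t$, (3) and (14) give

$$g(Z_s)+\eta\le Pe(Z_s)-e(X_s)+\frac{b_0+1}{\sqrt{N_t(Z_s)}}. \tag{15}$$

The $i$-th play of a pair has denominator at least $\sqrt{i/2}$. Over any set $I$ of steps, the last term therefore sums to at most $b\sqrt{|I|}$, where $b=3(b_0+1)\sqrt{SA}$. If the event $s\in I$ is determined before $X_{s+1}$ is drawn, we may replace $Pe(Z_s)$ by $e(X_{s+1})$ in expectation. Taking all correct episodes and using (1) gives $R_{\mathrm{KL}}\le b\sqrt T+\Gamma m+5D$.

Now fix $z$ with $g=g(z)>0$, and write $n=n(z)$ and $\theta=g/(2\tau)$. Let $I$ contain two kinds of steps.

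- It contains all steps of the correct episodes with $\eta>\theta$. Let $W$ be their expected number.
- In the other correct episodes, it contains the steps of all *excursions*. An excursion starts at a play of $z$ outside previous excursions, and stops at the next arrival in $x_0$ or at the end of the episode.

The expected total length of the excursions is at most $\tau n$. Over an excursion that reaches $x_0$, the increments of $e$ sum to at most $\tau\theta=g/2$. The remaining increments sum to at most $\Gamma$ per episode. Summing (15) over $I$ and using Jensen's inequality, we get

$$g(n-2)+\theta W\le b\sqrt{W+\tau n}+gn/2+\Gamma m.$$

We have $b\sqrt W\le\theta W+b^2\tau/(2g)$ and $b\sqrt{\tau n}\le gn/4+b^2\tau/g$. Hence $g^2n\le6b^2\tau+4g(\Gamma m+2g)$. This suffices, since $g\le2D$ and $\tau\ge1$. ∎

The second step is a change of measure, in the form used in [10]. The idea that a worst-case guarantee limits the performance on a favored instance appears in [12].

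**Proposition 4.** *Let $K=G+\Psi+4D$, and let $n_{\mathcal B}(z)$ be the expected number of plays of $z$ by $\mathcal B$ in $\mathbf M$. Then*

$$n_{\mathcal B}(z)+4\ge\frac{n(z)^2}{2000K^2T}.$$

*Proof.* Write $n=n(z)$. If $n<80K\sqrt T$, the right-hand side is below $4$. Otherwise let $\theta=10K\sqrt T/n\le1/8$, and obtain $\mathbf M'$ by raising the mean reward of $z$ by $\theta$. Denote its optimal average reward, bias and gaps by $\rho',h',g'$.

Summing $g'\ge0$ along the trajectory of KL-UCRL in $\mathbf M$ gives

$$T(\rho'-\rho^*)\ge\theta n-R_{\mathrm{KL}}-D\ge\theta n-K\sqrt T.$$

Now run $\mathcal B$ in $\mathbf M'$. Put $v=h'-h^*$, $Y=\sum_tg'(Z_t)$ and $Y'=\sum_t(v(X_t)-Pv(Z_t))$. Summing the definition of $g'-g$ gives

$$\theta N_{T+1}(z)\ge T(\rho'-\rho^*)-Y-|Y'|.$$

By (1), $\mathbb E'Y\le G\sqrt T+D$. Up to a boundary term of size at most $2D$, $Y'$ is a martingale whose increments have variance at most $D^2$. Hence $\mathbb E'(Y+|Y'|)\le K\sqrt T$. By Markov's inequality, the event $\{N_{T+1}(z)\ge n/2\}$ has probability at least $3/4$ in $\mathbf M'$.

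If it has probability at least $1/4$ in $\mathbf M$, then $n_{\mathcal B}(z)\ge n/8\ge n^2/(8T)$. Otherwise, Pinsker's inequality and the chain rule give

$$\tfrac12\le n_{\mathcal B}(z)\,\mathrm{kl}\bigl(r(z),r(z)+\theta\bigr)\le10\,\theta^2n_{\mathcal B}(z),$$

which proves the claim. ∎

To prove Theorem 3, choose $z$ maximizing $g(z)n(z)$. By (1), $R_{\mathrm{KL}}\le SA\,gn+D$ and $R_{\mathcal B}\ge-D$. The two propositions give

$$(gn)^3=g^2n\cdot gn^2\le2000\,\Psi K^2\tau T\;g\,\bigl(n_{\mathcal B}(z)+4\bigr).$$

Finally, $g\,(n_{\mathcal B}(z)+4)\le R_{\mathcal B}+9D\le8(R_{\mathcal B}+2D)$. The additive term $D$ in the bound on $R_{\mathrm{KL}}$ is absorbed in $\Phi$, because $R_{\mathcal B}+2D\ge D$. ∎

## Appendix B. Proof of Theorem 4

Since $\alpha<1/2$, we may increase $\kappa$ so that $(1+2\alpha)/4<\kappa<(1+\alpha)/3$. Put

$$L=\log T,\qquad\sigma=T^\alpha,\qquad R=T^\kappa,\qquad v=R^2/\sigma,\qquad p=v/T.$$

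Each of $\sigma/R$, $R/\sqrt T$, $pR$ and $1/(p\sqrt T)$ is a negative power of $T$. We take $T$ large throughout.

The MDP has states $0,1,2$, actions $\mathsf w,\mathsf j,\mathsf d$, and Bernoulli rewards.

| pair | transition | mean reward |
|---|---|---|
| $(0,\mathsf w)$ | to $1$ with probability $p$, otherwise stay | $3/4$ |
| $(1,\mathsf w)$ | to $0$ or $2$ with equal probabilities | $3/4$ |
| $(2,\mathsf w)$ | to $0$ with probability $1/\sigma$, otherwise stay | $3/4$ |
| $(1,\mathsf d)$ | to $2$ | $3/4-\sigma/R$ |
| all other pairs (*jumps*) | to a uniform state | $1/4$ |

The diameter is at most $3$, the hitting time of state $0$ is $O(\sigma)$, and $\rho^*=3/4$.

### The regret of KL-UCRL

Let $n=\lfloor T/4\rfloor$. With probability tending to one, the following hold: the event (4); the events (2) with $\ell=L$; the bound $F_{0,\mathsf w}(3n)-F_{0,\mathsf w}(2n)\ge v/10$; and the bound $\hat r(2,\mathsf w)\ge\frac34-C_R/(2\sqrt N)$ at every count $1\le N\le T$. For the last one, Hoeffding's maximal inequality on dyadic blocks bounds the failure probability by $(1+\log_2T)e^{-C_R^2/4}$.

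On this event, suppose that there are at most $R$ jumps and at most $v/100$ plays of $(1,\mathsf d)$. By (2), state $0$ is left at most $3v$ times, and state $1$ is visited at most $3v$ times. Hence $(2,\mathsf w)$ produces at most $3v+1$ flips, and it is played at most $7R^2$ times. All but $o(T)$ steps are therefore plays of $(0,\mathsf w)$.

For $t\ge n$, we thus have $N_t(0,\mathsf w)\ge n/2$. State $1$ has then been entered at least $v/20$ times, so $N_t(1,\mathsf w)\ge v/30$.

Consider an episode that starts at $t\ge n$ and waits in $0$. Here $\operatorname{sp}(h)=O(\sqrt L)$ and $b_0=O(L)$. By (14),

$$\mathcal Lh(0)-h(0)\le\tfrac34+p\operatorname{sp}(h)+b_0\sqrt{2/n}=\tfrac34+o(1/R).$$

Using the true transition of $(2,\mathsf w)$, we also have

$$\mathcal Lh(2)-h(2)\ge\tfrac34+\frac{C_R}{6R}-\frac{h(2)-h(0)}\sigma.$$

Since $C_R\to\infty$, (3) gives $h(2)-h(0)\ge4\sigma/R$. By (14), the optimistic value of $(1,\mathsf d)$ exceeds that of $(1,\mathsf w)$ by at least

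$$\frac{h(2)-h(0)}2-\frac\sigma R-b_0\sqrt{30/v}\ \ge\ \frac{\sigma-O(L\sqrt\sigma)}R>0.$$

This episode therefore does not wait in $1$.

Episodes starting before $n$ end by time $2n+9$. After that time, $(0,\mathsf w)$ leads to state $1$ at least $v/10-9$ times. All but $m$ of these arrivals are followed, in the same episode, by a jump or by $\mathsf d$. This is a contradiction, since $v/10-9-m>v/100+R$.

The sum of the gaps of the pairs played is thus at least $\min\{R/2,\ \sigma v/(100R)\}=R/100$. Hence $R_{\mathrm{KL}}\ge R/200$.

### The competitor

Algorithm $\mathcal B$ plays uniformly random actions for $\lceil L^2\rceil$ steps. It then waits, except that in state $1$ it alternates between $\mathsf w$ and $\mathsf d$ until it has played $\mathsf d$ another $\lceil p^2T\rceil$ times.

Let $\tilde\rho_t$ be the largest average reward achievable in a model belonging to the neighborhoods of KL-UCRL at time $t$. As soon as

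$$(t-1)\tilde\rho_t-\sum_{s<t}R_s>L\sqrt T,$$

the algorithm switches to a fresh copy of UCRL2. In any communicating MDP, (4) implies $\tilde\rho_t\ge\rho^*$, so the regret before the switch is at most $L\sqrt T+1$. This proves the worst-case guarantee.

In our MDP, the schedule without switching costs at most $\lceil L^2\rceil+\lceil p^2T\rceil\sigma/R=O(L^2)$, because $p^2T\sigma/R=pR\to0$. It remains to show that this schedule triggers a switch with probability $O(1/T)$. For $t\le\sqrt T$ no switch is possible, since $\tilde\rho_t\le1+C_R\le L$.

The following statements hold outside an event of probability $O(1/T)$. By a Chernoff bound, the random phase plays every pair at least $cL^2$ times. By Hoeffding's maximal inequality, $\sum_{s<t}R_s\ge\frac34(t-1)-C\sqrt{LT}$ for all $t$. Moreover, (4) holds, and so does (2) with $\ell=L$, including its analogue for the transitions from $(1,\mathsf w)$ to $2$.

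Let $t\ge\sqrt T$, so that $pt$ is at least a positive power of $T$. State $0$ has been left $O(pt)$ times, so $N_t(2,\mathsf w)=O(\sigma pt)=o(t)$. Applying (2) successively to the three wait pairs gives

$$N_t(0,\mathsf w)\ge t/2,\quad N_t(1,\mathsf w)\ge cpt,\quad N_t(1,\mathsf d)\ge c\min(pt,p^2T),\quad N_t(2,\mathsf w)\ge c\sigma pt.$$

By the inequality preceding (6), every model in the neighborhoods then has the following properties:

- $(0,\mathsf w)$ leaves $0$ with probability at most $Cp$;
- $(1,\mathsf w)$ and $(1,\mathsf d)$ leave $1$ with probability at least $1/2$;
- $(2,\mathsf w)$ goes to $0$ with probability at least $c/\sigma$, and to $1$ with probability at most $1/\sigma$.

By (4), its jumps also have mean reward at most $1/2$.

Take a stationary distribution on the pairs of such a model. Let $f$ be its mass on the jumps, $\nu_1$ its mass on $(1,\mathsf w)$ and $(1,\mathsf d)$, and $\nu_2$ its mass on $(2,\mathsf w)$. Flow balance at state $0$ gives $\nu_2\le C\sigma(p+f)$. Flow balance at state $1$ then gives $\nu_1\le C(p+f)$. Using $\nu_2\le\sqrt{\nu_2}$, the average reward exceeds $3/4$ by at most

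$$C\sqrt{\frac Lt}+C(p+f)\sqrt{\frac L{\min(pt,p^2T)}}+C\sqrt{\frac{(p+f)L}{pt}}-\frac f4.$$

The part of the second term involving $f$ is at most $f/8$. The third term is at most $C\sqrt{L/t}+f/8+CL/(pt)$. Therefore

$$t\,\bigl(\tilde\rho_t-\tfrac34\bigr)\le C\sqrt{LT}+CL/p\le C\sqrt{LT},$$

and no switch occurs. ∎
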